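\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\bf E}}
\newcommand{\PP}{\operatorname{\bf P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{The limit shape of optimal play in\\ generalized Pig games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized Pig games with a fixed die and a target that tends to infinity.
For an aperiodic die, such as the ordinary one, optimal play has a limit shape.
If the player in turn needs $a$ points, his opponent needs $b$, and $a,b\to\infty$ with $a/b\to\rho$, then he must eventually roll at each fixed turn score below $T(\rho)$ and hold at each fixed turn score above it.
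Here $T$ is an explicit non-decreasing function and $\rho$ is any of its continuity points.
For every die we find the Gaussian profile and the exponential decay rate of the value, and for aperiodic dice and the Piglet we find the leading term of the first player's advantage.
The classical Pig with target $N$ has value $1/2+(0.3053\ldots+o(1))/\sqrt N$.
In this game the rule ``hold at 21 when behind and at 20 otherwise'' is asymptotically optimal, and the rule ``hold at 20'' is not.
\end{abstract}

\section{Introduction}\label{section:intro}

Pig is a race between two players who share a die.
The player in turn rolls repeatedly and adds up the outcomes.
After each roll he may \emph{hold}, which transfers the sum to his account and passes the die.
If a one appears before he holds, the sum is lost and the die also passes.
Whoever first collects $N$ points wins, and traditionally $N=100$.
In the Piglet the die is replaced by a coin: heads is worth one point and tails ends the turn.

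Both are instances of the \emph{generalized Pig game} (GPG) of Crocce and Mordecki \cite{CM}.
Its die shows $i\in\{0,\dots,n\}$ with probability $p_i$, and $0$ is the losing face.
We always assume $0<p_0<1$.
We call the die \emph{aperiodic} if the differences between its possible non-zero faces generate $\Z$.
The die of the Pig, with non-zero faces $2,\dots,6$, is aperiodic, and the coin of the Piglet is not.

Roters \cite{Roters} showed that holding at 20 maximizes the expected gain of one turn of Pig, and Haigh and Roters \cite{HR} minimized the expected number of turns needed to reach a target.
Neller and Presser \cite{NP} solved the two-player game with $N=100$ by value iteration.
The optimal strategy they found is very irregular, and they later proposed rules of thumb to replace it \cite{NP2}.
Further strategies and variants are studied by Tijms \cite{Tijms} and Louchard \cite{Louchard}.

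The closest work to ours is \cite{CM}, which solves a GPG exactly in $O(N^3\log N)$ steps, tabulates the value of the Pig up to $N=1000$, and observes that it approaches $1/2$.
General methods for simple stochastic games also apply; see Condon \cite{Condon}, Auger et al.\ \cite{ACS}, and Fearnley's account \cite{Fearnley} of the recent polynomial algorithm for contractions.
All these procedures return a table for one target.
They do not tell us what the table looks like, or whether it settles down as the target grows.
To our knowledge no limit theorem for the optimal two-player strategy has been proved.

Here we prove such a theorem for aperiodic dice.
In the limit each player maximizes an exponential utility of the gain of his current turn.
The player behind seeks risk, the player ahead avoids it, and the two risk parameters are determined by the ratio of the points they need, provided this ratio avoids a countable set.
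We also obtain the asymptotic value of the game.

That an underdog should seek variance is a familiar principle; see Skinner \cite{Skinner} for sports and McNamara \cite{McNamara} for controlled diffusions.
Our Gaussian estimates follow that line of thought, and our decay rate has the form of Hopf's formula for Hamilton--Jacobi equations (see Bardi and Osher \cite{BO}).
Estimates of this kind cannot identify an optimal action, because an action compares the values of neighboring states.
For that step we prove an inequality inspired by the lap number of one-dimensional parabolic equations (Matano \cite{Matano}), and a Liouville property that adapts Ornstein's coupling of random walks (see Lindvall \cite{Lindvall}).

Section \ref{section:model} sets up the model and defines the limit threshold.
Section \ref{section:main} states and proves the theorems.
Section \ref{section:examples} applies them to the Pig and the Piglet, and section \ref{section:conclusion} concludes.

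\section{The mathematical model}\label{section:model}

\subsection{Game value and Bellman equations}

We use the notation of \cite{CM}.
In state $(a,b,\tau)$ player one has the die and has turn score $\tau$, and the accounts of the two players are $a$ and $b$ points short of the target.
The game is finite and transient, so it has a value and pure stationary optimal strategies \cite[Chapter 4]{FV}.
Let $v(a,b,\tau)$ be the winning probability of player one and $v(a,b)=v(a,b,0)$.
By symmetry, $w(a,b)=1-v(b,a)$ is his winning probability when the opponent begins a turn.
With
$$
v_{roll}(a,b,\tau)=p_0w(a,b)+\sum_{i=1}^np_iv(a,b,\tau+i),
$$
the Bellman equations are
\begin{equation}\label{eq:bellman}
v(a,b,\tau)=
\begin{cases}
v_{roll}(a,b,0),&\tau=0,\\
\max\{w(a-\tau,b),v_{roll}(a,b,\tau)\},&0<\tau<a,\\
1,&\tau\geq a.
\end{cases}
\end{equation}
A \emph{position} is a pair $z=(a,b)$ of positive integers, and $e_1,e_2$ are the unit vectors.
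We set $v=w=1$ for $a\leq0<b$, and $v=w=0$ for $b\leq0<a$.

A \emph{rule} for a turn is the set $R\ni0$ of turn scores at which the player rolls.
Its gain is denoted by $X_R$, and rules with the same gain are identified.
The rule \emph{hold at $k$} is $R=\{0,\dots,k-1\}$, with gain $X^{(k)}$.
Let $S$ be the sum of all the rolls that precede the first zero.
Every rule satisfies $0\leq X_R\leq S$ and $\PP(X_R=0)\geq p_0$.
In terms of whole turns, \eqref{eq:bellman} reads
\begin{equation}\label{eq:turn}
v(z)=\max_R\E w(z-X_Re_1),\qquad w(z)=\min_R\E v(z-X_Re_2).
\end{equation}
Needing fewer points never hurts a player, so $v$ and $w$ are non-increasing in $a$ and non-decreasing in $b$.
Consequently
\begin{equation}\label{eq:easy}
p_0v\leq w\leq v,\qquad v(a,b,\tau)\leq v(a-\tau,b).
\end{equation}
The last inequality says that it is better to have $\tau$ points in the account than at stake.
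We have $v>0$ at every position, and we write $\varphi=-\log v$.

\subsection{One turn with exponential utility}

Let $G(\theta)=\sum_{i\geq1}p_ie^{\theta i}$, and let $\theta^*>0$ solve $G(\theta^*)=1$.
Define
$$
U_\theta(x)=\frac{e^{\theta x}-1}{\theta},\qquad
\CE_\theta[Z]=\frac1\theta\log\E e^{\theta Z},
$$
with $U_0(x)=x$ and $\CE_0=\E$.
For $\theta<\theta^*$ put
\begin{equation}\label{eq:t}
t(\theta)=\CE_\theta[S]=\frac1\theta\log\frac{p_0}{1-G(\theta)},\qquad t(0)=\frac1{p_0}\sum_iip_i.
\end{equation}
Since $S$ is not constant, $t$ is positive, continuous and strictly increasing.
It tends to infinity at $\theta^*$.
Let $q(\tau)$ be the probability that a player who never holds visits the score $\tau$.
Thus $q(0)=1$ and $q(\tau)=\sum_{1\leq i\leq\tau}p_iq(\tau-i)$ for $\tau\geq1$, where $p_i=0$ for $i>n$.
The next result is the usual one-step look-ahead argument.

\begin{proposition}\label{prop:solitaire}
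Let $\theta<\theta^*$, and consider a player who maximizes $\E U_\theta(X_R)$.
\begin{enumerate}
\item[\rm(a)] At a score $\tau\geq1$, rolling is strictly better than holding if $\tau<t(\theta)$, and strictly worse if $\tau>t(\theta)$.
\item[\rm(b)] The optimal rules are to hold at $\lceil t(\theta)\rceil$ and to hold at $\lfloor t(\theta)\rfloor+1$.
The supremum over all other rules is strictly smaller than the optimum.
\item[\rm(c)] For the optimal rules, $\E e^{\theta X_R}$ equals
\begin{equation}\label{eq:M}
M(\theta)=1+p_0\sum_{0\leq\tau<t(\theta)}q(\tau)\bigl(1-e^{\theta(\tau-t(\theta))}\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
One roll from $\tau$ changes the expected utility by
$$
\Delta(\tau)=\sum_{i\geq1}p_iU_\theta(\tau+i)-U_\theta(\tau)=-p_0U_\theta(\tau-t(\theta)),
$$
which has the sign of $t(\theta)-\tau$.
Summing over the rolls, with domination by $U_\theta(S)$, gives
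$\E U_\theta(X_R)=\sum_{\tau\in R}q_R(\tau)\Delta(\tau)$.
Here $q_R(\tau)\leq q(\tau)$ is the probability of visiting $\tau$ under $R$.
The same computation applies from any initial score.
As the score increases until the turn ends, (a), (c) and the optimality in (b) follow.

Any other rule either holds at a reachable score below $t(\theta)$, or rolls at a score in $(t(\theta),t(\theta)+n]$ that it visits with positive probability.
Its loss is therefore at least one of finitely many positive numbers.
\end{proof}

For $\theta=0$ the thresholds are $k_-=\lceil t(0)\rceil$ and $k_+=\lfloor t(0)\rfloor+1$.
The two gains have the same mean $\mu$, and we denote their variances by $\sigma_-^2$ and $\sigma_+^2$.
They coincide unless $t(0)$ is an integer $k$, in which case
$\sigma_+^2-\sigma_-^2=q(k)(p_0k^2+\sum_ii^2p_i)\geq0$.
We define $c>0$ by
$$
c^2=\frac{\sigma_-^2+\sigma_+^2}{2\mu}.
$$

\subsection{The limit threshold}

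Write $\Lambda=\log M$.
On $[0,\theta^*)$ we have $M(\theta)=\max_R\E e^{\theta X_R}$, so $\Lambda$ is convex there.
On $(-\infty,0]$ we have $M(\theta)=\min_R\E e^{\theta X_R}$, and only the thresholds $k\leq k_+$ matter.
It follows that $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=0$ and $\Lambda(-\infty)=\log p_0$.
Let $\bar\theta=\sup\{\theta<\theta^*\colon M(\theta)<1/p_0\}$.
For $0\leq\theta<\bar\theta$ the equation
\begin{equation}\label{eq:eta}
M(\theta)\,M(-\eta(\theta))=1
\end{equation}
defines a continuous and strictly increasing function $\eta$, with $\eta(0)=0$.
For $\alpha,\beta>0$ put
\begin{equation}\label{eq:I}
I(\alpha,\beta)=\sup_{0\leq\theta<\bar\theta}\bigl(\theta\alpha-\eta(\theta)\beta\bigr).
\end{equation}

\begin{proposition}\label{prop:eta}
\begin{enumerate}
\item[\rm(a)] We have $\eta(\theta)>\theta$ for $\theta>0$, and $\eta(\theta)=\theta+c^2\theta^2+O(\theta^3)$ as $\theta\downarrow0$.
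\item[\rm(b)] For $\rho>1$ the function $\rho\theta-\eta(\theta)$ has a largest maximizer $\theta_\rho\in(0,\bar\theta)$.
It is non-decreasing in $\rho$ and tends to $0$ as $\rho\downarrow1$.
If it is continuous at $\rho$, then $I$ is differentiable at $(\rho,1)$, with gradient $(\theta_\rho,-\eta(\theta_\rho))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Jensen's inequality gives $\Lambda(\theta)>\mu\theta$ and $\Lambda(-\eta)\geq-\mu\eta$, so $\eta(\theta)>\theta$.
The optimal threshold is $k_+$ just to the right of $0$ and $k_-$ just to the left.
Hence $\Lambda(\pm\theta)=\pm\mu\theta+\sigma_\pm^2\theta^2/2+O(\theta^3)$, and (a) follows from \eqref{eq:eta}.

If $\bar\theta<\theta^*$, then $\eta\to\infty$ at $\bar\theta$.
Suppose $\bar\theta=\theta^*$.
On the negative axis $\Lambda$ is $\mu$-Lipschitz, because a negative exponential tilt lowers the mean of a gain.
So the increments of $\eta$ are at least those of $\Lambda/\mu$.
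If $X$ is optimal for $\theta>0$, the right derivative of $\Lambda$ at $\theta$ is at least
$$
\E[Xe^{\theta X}]/M(\theta)\geq t(\theta)\bigl(1-1/M(\theta)\bigr),
$$
which tends to infinity at $\theta^*$.
In both cases the maximizers form a non-empty compact subset of $[0,\bar\theta)$, and by (a) it excludes $0$.

Every maximizer for $\rho$ is at most every maximizer for a larger ratio.
This gives monotonicity, and also uniqueness of the maximizer at continuity points, where the gradient of \eqref{eq:I} is therefore as stated.
Finally, the limit $\theta$ of $\theta_\rho$ as $\rho\downarrow1$ satisfies $\theta-\eta(\theta)\geq0$, so it is $0$.
\end{proof}

The \emph{limit threshold} is
\begin{equation}\label{eq:T}
T(\rho)=
\begin{cases}
t(\theta_\rho),&\rho>1,\\
t(0),&\rho=1,\\
t(-\eta(\theta_{1/\rho})),&0<\rho<1.
\end{cases}
\end{equation}
It is non-decreasing, so it has at most countably many discontinuities, and it is continuous at $1$.

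\section{Main results}\label{section:main}

\begin{theorem}\label{theorem:strategy}
Assume that the die is aperiodic.
Let $\rho>0$ be a continuity point of $T$, and let $\tau\neq T(\rho)$ be a positive integer.
There are $\varepsilon>0$ and $N_0$ such that, whenever $a,b\geq N_0$ and $|a/b-\rho|<\varepsilon$, the unique optimal action at $(a,b,\tau)$ is
$$
\text{to roll if }\tau<T(\rho),\qquad\text{to hold if }\tau>T(\rho).
$$
In all but $o(N^2)$ of the positions $(a,b)\in\{1,\dots,N\}^2$, an optimal turn consists in holding at $\lceil T(a/b)\rceil$ or at $\lfloor T(a/b)\rfloor+1$.
\end{theorem}

The last two numbers are equal unless $T(a/b)$ is an integer.
In the next statement $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{theorem:value}
\begin{enumerate}
\item[\rm(a)] For every die, uniformly as $a+b\to\infty$,
$$
v(a,b)=\Phi\Bigl(\frac{b-a}{c\sqrt{a+b}}\Bigr)+o(1).
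$$
\item[\rm(b)] For every die, if $(a_N,b_N)/N\to(\alpha,\beta)\in(0,\infty)^2$, then
$$
\frac1N\log v(a_N,b_N)\to-I(\alpha,\beta).
$$
\item[\rm(c)] For every aperiodic die, and for the Piglet,
$$
v(N,N)=\frac12+\frac{\mu}{4c\sqrt{\pi N}}+o\bigl(N^{-1/2}\bigr).
$$
\end{enumerate}
\end{theorem}

The \emph{two-threshold strategy} holds at $k_+$ in turns that begin with $a>b$, and at $k_-$ in the others.
Like every strategy, it also holds on reaching the target.

\begin{theorem}\label{theorem:simple}
For every die, the two-threshold strategy wins from $(a,b,0)$ with probability at least $v(a,b)-o(1)$ against any opponent, uniformly as $a+b\to\infty$.
Against an opponent who always holds at $k_-$, it wins the game with target $N$ with probability at least
$$
\frac{\sqrt{\sigma_-^2+\sigma_+^2}}{\sqrt{\sigma_-^2+\sigma_+^2}+\sqrt{2\sigma_-^2}}-o(1),
$$
whoever starts.
This fraction exceeds $1/2$ when $\sigma_+>\sigma_-$.
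\end{theorem}

The proofs rest on the following facts.
\begin{itemize}
\item By \eqref{eq:eta}, the functions $e^{-\theta a+\eta(\theta)b}$ give exact solutions of \eqref{eq:turn} on all of $\Z^2$.
Comparing $v$ with them shows that $\varphi$ has an approximate convexity property.
\item The behavior of $\varphi$ at large scales can be computed.
Approximate convexity carries this information down to the scale of the lattice, where the normalized $\varphi$ is linear up to a bounded remainder.
\item The Bellman equations force a bounded remainder to be constant.
Each turn then becomes the solitaire problem of Proposition \ref{prop:solitaire}.
\end{itemize}
The letter $C$ denotes constants that may change from line to line.

\subsection{The worth of a turn}

Although gains are unbounded, the right to move is never worth more than a fixed number of points.

\begin{proposition}\label{prop:move}
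There is an integer $D$, depending only on the die, such that at every position
$$
v(a+D,b)\leq w(a,b),\qquad v(a,b)\leq w(a,b+D).
$$
\end{proposition}

\begin{proof}
The two inequalities are equivalent by symmetry, and we prove the first.
Choose $m$ with $(1-p_0)^m\leq p_0^2$, and let $D=n(m+1)$.

Put $\pi_b=\PP(S\geq b)\leq1-p_0$.
A player may try to finish in one turn, so by \eqref{eq:easy}
$$
v(b,1)\geq\pi_b+(1-\pi_b)w(b,1)\geq\pi_b+p_0^2v(b,1).
$$
Let $a\leq\tau<a+n$.
From $(a+D,b,\tau)$ player one finishes in the current turn with probability at most $p_0^2$.
Otherwise he is left with a value of at most $w(1,b)=1-v(b,1)$.
Therefore
\begin{equation}\label{eq:base}
v(a+D,b,\tau)\leq1-(1-p_0^2)v(b,1)\leq1-\pi_b\qquad(a\leq\tau<a+n).
\end{equation}

Suppose that $\delta=v(a+D,b)-w(a,b)>0$ at some position, and choose one with $a+b$ minimal.
Let $Y$ be a gain with $w(a,b)=\E v(a,b-Y)$.
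Define $g(\tau)=\E v(a,b-Y,\tau)$, where the integrand is $0$ if $Y\geq b$.
By \eqref{eq:turn} and minimality, for $1\leq a'\leq a$,
\begin{equation}\label{eq:ind}
w(a'+D,b)\leq\E v(a'+D,b-Y)\leq\E w(a',b-Y)+\delta\mathbf 1_{\{a'=a\}}.
\end{equation}
We show by backward induction that $v(a+D,b,\tau)<g(\tau)+\delta$ for $0\leq\tau<a+n$.
For $\tau\geq a$ this follows from \eqref{eq:base}, since $g(\tau)=\PP(Y<b)\geq1-\pi_b$.
Let $\tau<a$.
If holding is optimal at $(a+D,b,\tau)$, then $\tau\geq1$, and \eqref{eq:ind} gives
$v(a+D,b,\tau)\leq\E w(a-\tau,b-Y)\leq g(\tau)$.
If rolling is optimal, then
$$
v(a+D,b,\tau)<p_0\bigl(\E w(a,b-Y)+\delta\bigr)+\sum_{i\geq1}p_i\bigl(g(\tau+i)+\delta\bigr)\leq g(\tau)+\delta.
$$
As $g(0)=w(a,b)$, the case $\tau=0$ says $\delta<\delta$, a contradiction.
\end{proof}

\subsection{A three-point inequality}

For $0<\theta<\bar\theta$ define
$$
h_\theta(a,b)=\varphi(a,b)-\theta a+\eta(\theta)b.
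$$
This function equals $\eta(\theta)b$ on the axis $a=0$, and $+\infty$ on the axis $b=0$.
A \emph{path} from $z$ starts at $z$, moves by steps $-e_1$ (left) or $-e_2$ (down), and stops when it first meets an axis.
We write $(a,b)\preceq(a',b')$ if $a\leq a'$ and $b\geq b'$.

\begin{proposition}\label{prop:three}
For each $\theta_0<\bar\theta$ there is a constant $C$ such that the following holds for all $0<\theta\leq\theta_0$.
\begin{enumerate}
\item[\rm(a)] From each position $z$ there is a path on which $h_\theta\leq h_\theta(z)+C\theta$, and a path on which $h_\theta\geq h_\theta(z)-C\theta$.
\item[\rm(b)] At each position, $\varphi(a,b)\geq\theta a-\eta(\theta)b-C\theta$.
\item[\rm(c)] If $z_1\preceq z_2\preceq z_3$ are positions, then
$$
h_\theta(z_2)\leq\max\{h_\theta(z_1),h_\theta(z_3)\}+C\theta.
$$
The point $z_1$ may also lie on the axis $a=0$.
\end{enumerate}
\end{proposition}

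\begin{proof}
Write $\eta=\eta(\theta)$, $M=M(\theta)$ and $F(a,b)=Be^{-\theta a+\eta b}$, with $B>0$ arbitrary.
By \eqref{eq:eta}, the pair $(F,F/M)$ satisfies the equations \eqref{eq:turn} for $(v,w)$.
The maximum and the minimum are attained by threshold rules.
Their gains $X^*$ and $Y^*$ are not identically zero, and are bounded by $K=\lceil t(\theta_0)\rceil+n$.
Note that $1\leq M\leq e^{K\theta}$ and $\eta\leq C\theta$.
Put $d_1=v-F$ and $d_2=w-F/M$.

To obtain the first path in (a), we show that if $v(z)>F(z)$, then $v>e^{-C\theta}F$ on some path from $z$.
Let $d=\max\{d_1,d_2\}$.
It suffices to join any position $z=(a,b)$ with $d(z)>0$ to a point $z'\neq z$ with $d(z')\geq d(z)$, by a segment that goes left or down and on which $v>e^{-C\theta}F$.
There are two cases.

If $d(z)=d_2(z)$, we use $d_2(z)\leq\E d_1(z-Y^*e_2)$.
Since $d_1(z)\leq d(z)$, some $z'=z-ye_2$ with $1\leq y\leq K$ has $d_1(z')\geq d(z)$.
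On the segment, $v\geq v(z')>F(z')\geq e^{-K\eta}F$.

If $d(z)=d_1(z)$, we follow the turn roll by roll.
Let $f(\tau)$ be the largest expectation of $F(z-Xe_1)/M$, where $X$ is the final gain of a turn continued from the score $\tau$.
Put $r(\tau)=v(a,b,\tau)-f(\tau)$, so that $r(0)=d(z)$.
When rolling is optimal at $(a,b,\tau)$,
$$
r(\tau)\leq p_0d_2(z)+\sum_{i\geq1}p_ir(\tau+i).
$$
Hence $r(\tau)\geq d(z)$ implies $r(\tau+i)\geq d(z)$ for some $1\leq i\leq n$.
We obtain increasing scores, with gaps at most $n$, at which $r\geq d(z)$.
They end at a score $x\geq1$ where holding is optimal.
There $d_2(z-xe_1)\geq r(x)\geq d(z)$, and we take $z'=z-xe_1$.
At each of these scores, \eqref{eq:easy} gives
$$
v(a-\tau,b)\geq v(a,b,\tau)>f(\tau)\geq F(a-\tau,b)/M.
$$
By monotonicity $v>e^{-n\theta}F/M$ on the whole segment.

For the second path, suppose $v(z)<F(z)$.
Repeat the construction with $d=\min\{d_1,d_2\}<0$, exchanging the players and reversing the inequalities.
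The horizontal segments now come from $d_1(z)\geq\E d_2(z-X^*e_1)$, and on them $w<e^{K\theta}F$.
The vertical ones follow the opponent's turn roll by roll.
At its selected scores $w(a,b-\tau)\leq1-v(b,a,\tau)<F(a,b-\tau)$, so on these segments $w<e^{n\eta}F$.
This gives a path $P$ from $z$ on which $w<e^{C\theta}F$.

Now go $D$ steps down from $z$ and then follow $P-De_2$, stopping at the first axis.
On the initial steps, $v\leq v(z)<F(z)\leq e^{D\eta}F$.
Afterwards $v<e^{C\theta+D\eta}F$ by Proposition \ref{prop:move}.
As $B$ is arbitrary, (a) is proved.

The first path in (a) must end on the axis $a=0$, where $h_\theta\geq0$.
This proves (b).

For (c) we use a planar fact.
Let $z\preceq z'$, let $P,P'$ be disjoint paths from these points, and assume that $P'$ ends on the axis $a=0$.
Then $P$ ends on the same axis, at a higher point.
Indeed, $P'$ meets the column of $z$, and $z$ is strictly above $P'$ in this column.
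A step left or down from a point strictly above $P'$ either lands on $P'$ or remains strictly above it.

If (c) fails with twice the constant of (a), there are a level $\lambda$ and paths $P_j$ from $z_j$ with $h_\theta<\lambda$ on $P_1\cup P_3$ and $h_\theta>\lambda$ on $P_2$.
(If $z_1$ is on the axis, $P_1$ is a single point.)
Then $P_2$ is disjoint from the other two, and $P_3$ ends on the axis $a=0$.
By the planar fact $P_2$ ends on this axis, and $P_1$ ends higher than $P_2$.
This is impossible, because $h_\theta(0,b)=\eta b$ increases with $b$.
\end{proof}

\subsection{The value near the diagonal}

We treat both assertions of Theorem \ref{theorem:simple} together.
Let $V_1=\sigma_-^2+\sigma_+^2$.
Let $V_2=V_1$ if the opponent is arbitrary, and $V_2=2\sigma_-^2$ if he always holds at $k_-$.
Put $V(\zeta)=V_1$ for $\zeta<0$ and $V(\zeta)=V_2$ for $\zeta\geq0$.
Let $\Psi$ be the distribution function whose density is proportional to $\exp(-\mu\zeta^2/V(\zeta))$.

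\begin{proposition}\label{prop:clt}
In both cases the two-threshold strategy wins from $(a,b,0)$ with probability at least
$\Psi\bigl((b-a)/\sqrt{a+b}\bigr)-o(1)$, uniformly as $a+b\to\infty$.
\end{proposition}

\begin{proof}
A stationary strategy has a pure stationary best reply, so we may assume that the opponent uses a rule in each turn.
Fix $K\geq1$ and then a large integer $L$.
Constants may depend on $K$ but not on $L$.
We use the coordinates $x=b-a$ and $r=a+b+L$, and define
$$
\nu=\frac{\sigma_+^2-\sigma_-^2}{2V_1}<\frac12,\qquad
g(r)=K\sqrt L\,(r/L)^\nu,\qquad
\zeta=\frac{x-g(r)}{\sqrt r}.
$$
Let $Q(x,r)=\Psi(\zeta)$ for $r\geq L/2$, and $Q=0$ otherwise.
For $r>L/2$,
\begin{equation}\label{eq:Q}
Q_x=\frac{\Psi'(\zeta)}{\sqrt r},\qquad
Q_{xx}=-\frac{2\mu\zeta}{V(\zeta)\sqrt r}\,Q_x,\qquad
Q_r=\frac{V(\zeta)}{4\mu}Q_{xx}-\frac{\nu g}{r}Q_x.
\end{equation}
In this region $g\leq2K\sqrt r$.
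Hence $Q_{xx}$ and $Q_r$ have Lipschitz constants $O(r^{-3/2})$ in $x$, and $Q_r$ has local Lipschitz constant $O(r^{-2})$ in $r$.

Consider a round, that is, a turn of player one with gain $X$ followed by a turn of the opponent with gain $Y$.
If player one wins during the round, complete it with fictitious rolls, the opponent holding at $k_-$.
The gains have uniform exponential tails, so the event $X+Y>r/2$ is negligible.
By Taylor's formula, the expected increment of $Q$ is
\begin{equation}\label{eq:taylor}
Q_x\E(X-Y)+\tfrac12Q_{xx}\E(X-Y)^2-Q_r\E(X+Y)+O(r^{-3/2}).
\end{equation}
Let $\varepsilon$ be the probability that the opponent's rule, which may depend on $X$, does not maximize the mean gain.
By Proposition \ref{prop:solitaire}(b), there is a fixed $\gamma>0$ such that
$$
\E(X-Y)\geq\gamma\varepsilon,\qquad \E(X+Y)=2\mu+O(\varepsilon),\qquad \E(X-Y)^2=W+O(\varepsilon).
$$
Here $W\geq V_1$ if $x<0$, and $2\sigma_-^2\leq W\leq V_2$ if $x\geq0$.
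So \eqref{eq:taylor} is at least
$$
\Bigl[\tfrac12\bigl(W-V(\zeta)\bigr)Q_{xx}+\frac{2\mu\nu g}{r}Q_x\Bigr]
+\varepsilon\Bigl[\gamma Q_x-C|Q_{xx}|-C|Q_r|\Bigr]-Cr^{-3/2}.
$$

The first bracket is non-negative.
For $x<0$ and for $x\geq g$ both of its terms are non-negative.
For $0\leq x<g$ we have $W-V_1\geq-2\nu V_1$ and $0<Q_{xx}\leq2\mu gQ_x/(V_1r)$.
By \eqref{eq:Q}, the second bracket is at least
$$
Q_x\Bigl(\gamma-\frac{C(1+|\zeta|)}{\sqrt r}\Bigr)\geq-\frac{C^2(1+|\zeta|)^2}{4\gamma r}Q_x\geq-C'r^{-3/2}.
$$
Thus the expected increment of $Q$ in a round is at least $-Cr^{-3/2}$.

Stop after the round in which player one wins or $b$ falls to $k_+$ or below, and count the second event as a loss.
Until then an opponent who holds at $k_-$ is not affected by his target.
Rounds begin with $r>L$, and each value of $r$ lasts a bounded expected number of rounds.
The errors therefore add up to $O(L^{-1/2})$.

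At a loss, $x\leq k_+$ and $x\leq2k_+-(r-L)$.
Using the first bound for $r\leq2L$ and the second for $r>2L$, we get $Q\leq\Psi(-K/2)$ when $L$ is large.
Hence
$$
\PP(\text{player one wins})\geq Q(b-a,a+b+L)-CL^{-1/2}-\Psi(-K/2).
$$
Since $g(r)=o(\sqrt r)$, the first term is $\Psi\bigl((b-a)/\sqrt{a+b}\bigr)+o(1)$, uniformly as $a+b\to\infty$.
Let $L\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{theorem:value}(a) and \ref{theorem:simple}]
For an arbitrary opponent $\Psi(\zeta)=\Phi(\zeta/c)$, which gives the lower bound for $v$.
The upper bound follows from it, because Proposition \ref{prop:move} gives $v(a,b)=1-w(b,a)\leq1-v(b+D,a)$.
The first assertion of Theorem \ref{theorem:simple} is now immediate.
For the second, note that $\Psi(0)=\sqrt{V_1}/(\sqrt{V_1}+\sqrt{V_2})$, and that an initial turn of this opponent shifts the position by a bounded amount.
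\end{proof}

\subsection{The value away from the diagonal}

Write $\xi(a,b)=(a-b)/(c\sqrt{a+b})$.

\begin{proposition}\label{prop:moderate}
\begin{enumerate}
\item[\rm(a)] For any two positions, $v(z+z')\geq p_0v(z)v(z')$.
\item[\rm(b)] If $\xi(a,b)\to+\infty$ and $a/b\to1$, then $\varphi(a,b)\sim\xi(a,b)^2/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Player one first plays optimally in the shorter race $z$, which he wins with probability at least $v(z)$.
On holding he then has a value of at least $w(z')\geq p_0v(z')$.
This proves (a).

In (b), the lower bound for $\varphi$ follows from Propositions \ref{prop:three}(b) and \ref{prop:eta}(a) with $\theta=(a-b)/(2c^2b)$.
For the upper bound fix $K>0$, and let $j=\lfloor\xi^2/K^2\rfloor$ and $z'=(\lceil a/j\rceil,\lfloor b/j\rfloor)$.
The coordinates of $z'$ tend to infinity and $\xi(z')\to K$, so $v(z')\to\Phi(-K)$.
As $v(a,b)\geq v(jz')\geq(p_0v(z'))^j$,
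$$
\limsup\frac{\varphi(a,b)}{\xi^2}\leq-\frac{\log(p_0\Phi(-K))}{K^2}.
$$
The right side tends to $1/2$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:value}(b)]
The function $\varphi-\log p_0$ is non-negative and subadditive, so $J(z)=\lim\varphi(Nz)/N$ exists at every position.
It extends to a homogeneous convex function on $(0,\infty)^2$.
By the monotonicity of $\varphi$, we have $\varphi(z_N)/N\to J(z)$ whenever $z_N/N\to z$.
Proposition \ref{prop:three}(b) gives $J\geq I$.
By continuity, it suffices to prove $J\leq I$ at a point $z_0=(\alpha,\beta)$ where $J$ is differentiable.
Write $\nabla J(z_0)=(s_1,-s_2)$, so that $s_1,s_2\geq0$ and $J(z_0)=s_1\alpha-s_2\beta$.

Fix $\varepsilon>0$, and let $|\cdot|$ be the $\ell^1$ norm.
On a small ball $|z-z_0|\leq\delta$, the function $J(z)-s_1a+s_2b-\varepsilon|z-z_0|$ of $z=(a,b)$ has its only maximum at $z_0$.
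Let $z_N$ maximize $\varphi(z)-s_1a+s_2b-\varepsilon|z-Nz_0|$ over the positions with $|z-Nz_0|\leq\delta N$.
Then $z_N/N\to z_0$, and for large $N$
$$
v(z_N-(x,y))\geq v(z_N)\,e^{(s_1-\varepsilon)x-(s_2+\varepsilon)y}\qquad(0\leq x,y\leq\delta N/3).
$$
Apply both equations \eqref{eq:turn} from $z_N$, with player one holding at $k$.
After dividing by $v(z_N)$ we obtain
$$
1\geq\E e^{(s_1-\varepsilon)X^{(k)}}\bigl(M(-s_2-\varepsilon)-\PP(S>\delta N/3)\bigr).
$$
Letting $N\to\infty$ and $\varepsilon\to0$ gives $\E e^{s_1X^{(k)}}M(-s_2)\leq1$ for every $k$.

Since $G(\theta^*)=1$, we have $\E[e^{\theta^*X^{(k)}};X^{(k)}>0]=1$.
So the last bound forces $s_1\leq\theta^*$.
For $0\leq\theta<s_1$ it gives $M(\theta)M(-s_2)\leq1$, whence $\theta<\bar\theta$ and $s_2\geq\eta(\theta)$.
Letting $\theta\uparrow s_1$ we get $J(z_0)\leq I(z_0)$.
If $s_1=0$ this inequality is trivial.
\end{proof}

\subsection{Bounded solutions on the whole lattice}

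For $0<\theta<\bar\theta$ put $\kappa=\eta(\theta)/\theta$ and $\mu_\theta=\Lambda(\theta)/\theta$.
For $\theta=0$ put $\kappa=1$ and $\mu_0=\mu$.
Then
$$
\max_R\CE_\theta[X_R]=\mu_\theta,\qquad \min_R\CE_\theta[-\kappa X_R]=-\mu_\theta.
$$
These are the problems of Proposition \ref{prop:solitaire} with parameters $\theta$ and $-\eta(\theta)$.
Choose $\gamma>0$ such that, in each of them, every non-optimal rule misses the optimum by at least $2\gamma$.

\begin{proposition}\label{prop:liouville}
Assume that the die is aperiodic and $0\leq\theta<\bar\theta$, or that the game is the Piglet and $\theta=0$.
If bounded functions $\psi_1,\psi_2$ on $\Z^2$ satisfy
\begin{equation}\label{eq:entire}
\begin{aligned}
\psi_1(y)&=\sup_R\CE_\theta\bigl[X_R+\psi_2(y-X_Re_1)\bigr]-\mu_\theta,\\
\psi_2(y)&=\inf_R\CE_\theta\bigl[-\kappa X_R+\psi_1(y-X_Re_2)\bigr]+\mu_\theta,
\end{aligned}
\end{equation}
then both are equal to the same constant.
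\end{proposition}

\begin{proof}
The operator $\CE_\theta$ is monotone and commutes with adding constants.
Hence $\psi_1$ and $\psi_2$ have the same supremum and the same infimum, whose difference we call $\omega$.
For the same reason,
$$
\lambda(u)=\sup_y\bigl(\psi_j(y+u)-\psi_j(y)\bigr),\qquad u\in\Z^2,
$$
does not depend on $j$.
Note that $\lambda(0)=0$ and $\sup\lambda=\omega$.
Let $d$ be a difference of two possible non-zero faces, or $d=1$ for the Piglet, and let $e\in\{e_1,e_2\}$.
We claim that
\begin{equation}\label{eq:convex}
\lambda(u)>\omega-\gamma\quad\Longrightarrow\quad2\lambda(u)\leq\lambda(u+de)+\lambda(u-de).
\end{equation}

Take $e=e_1$, and choose points $y_l$ such that $\psi_1(y_l+u)-\psi_1(y_l)$ exceeds $\omega-\gamma$ and tends to $\lambda(u)$.
Then $\psi_1(y_l+u)>\sup\psi_1-\gamma$.
A rule that is not optimal for the solitaire problem yields at most $\sup\psi_1-2\gamma$ in \eqref{eq:entire}.
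So the supremum at $y_l+u$ is attained by one of the two threshold rules.
Along a subsequence it is always the same rule, with gain $X=X^{(k)}$, and the limits
$$
A(x)=\lim_l\psi_2(y_l+u-xe_1),\qquad B(x)=\lim_l\psi_2(y_l-xe_1)
$$
exist on the finite support of $X$.
Using this rule also at $y_l$, we find
$$
\lambda(u)\leq\CE_\theta[X+A(X)]-\CE_\theta[X+B(X)].
$$
But $A\leq B+\lambda(u)$, so $A=B+\lambda(u)$ on the whole support.

Let $\tau$ be the largest reachable score below $k$.
The support contains $\tau+i$ for every possible non-zero face $i$.
For an aperiodic die it therefore contains $x,x'$ with $x-x'=d$, and
$$
2\lambda(u)=\bigl(A(x')-B(x)\bigr)+\bigl(A(x)-B(x')\bigr)\leq\lambda(u+de_1)+\lambda(u-de_1).
$$
For the Piglet $k\in\{1,2\}$.
If $k=1$, take $x=1$ and $x'=0$.
If $k=2$, use instead the rule hold at $1$ at the point $y=y_l$, which gives
\begin{align*}
\psi_1(y+u)-\psi_1(y)&\leq\tfrac34\psi_2(y+u)+\tfrac14\psi_2(y+u-2e_1)-\tfrac12\psi_2(y)-\tfrac12\psi_2(y-e_1)\\
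&\leq\tfrac12\lambda(u)+\tfrac14\lambda(u+e_1)+\tfrac14\lambda(u-e_1).
\end{align*}
This proves \eqref{eq:convex} for $e_1$.
For $e_2$ choose the points $y_l$ with respect to $\psi_2$.
Then $\psi_2(y_l)<\inf\psi_2+\gamma$, so the infimum at $y_l$ is attained by a threshold rule.
The same argument applies, with the comparison rule used at $y_l+u$.

By \eqref{eq:convex}, the bounded function $\max\{\lambda,\omega-\gamma\}$ is convex on each progression $u+\Z de$, hence constant on it.
The vectors $de$ generate $\Z^2$, so this function is constant.
Its supremum is $\omega$, and therefore $\lambda\equiv\omega$.
Thus $\omega=\lambda(0)=0$.
\end{proof}

\subsection{Local behavior of the value}

Consider positions $z_m=(a_m,b_m)$ with $b_m\to\infty$, and write $\xi_m=\xi(z_m)$.
Put $\chi(\xi)=-\log\Phi(-\xi)$.
We distinguish three types of sequences, and assign to each a length $\ell_m$ and a slope $\theta_m$.
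\begin{enumerate}
\item[(A)] $\xi_m\to\xi\in\mathbb R$. Here $\ell_m=c\sqrt{a_m+b_m}$ and $\theta_m=\chi'(\xi)/\ell_m$.
\item[(B)] $\xi_m\to+\infty$ and $a_m/b_m\to1$. Here $\ell_m=a_m-b_m$ and $\theta_m=\xi_m^2/\ell_m$.
\item[(C)] $a_m/b_m\to\rho>1$, a continuity point of $T$. Here $\ell_m=b_m$ and $\theta_m=\theta_\rho$.
\end{enumerate}
In all cases $\ell_m\to\infty$ and $\theta_m\ell_m$ is bounded away from zero.
The slopes converge to a number $\theta$, which is $0$ for types (A) and (B).
Let $\kappa$ and $\mu_\theta$ correspond to this limit.

\begin{proposition}\label{prop:local}
Assume that the die is aperiodic, or that the game is the Piglet and the type is {\rm(A)} or {\rm(B)}.
For each $y=(y_1,y_2)\in\Z^2$,
\begin{align*}
H^1_m(y)&:=\frac1{\theta_m}\log\frac{v(z_m+y)}{v(z_m)}\to-y_1+\kappa y_2,\\
H^2_m(y)&:=\frac1{\theta_m}\log\frac{w(z_m+y)}{v(z_m)}\to-y_1+\kappa y_2-\mu_\theta.
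\end{align*}
Moreover, fix $\tau\geq1$.
For large $m$, the unique optimal action at $(a_m,b_m,\tau)$ is to roll if $\tau<t(\theta)$ and to hold if $\tau>t(\theta)$.
The same is true at $(b_m,a_m,\tau)$ with $t(-\eta(\theta))$ in place of $t(\theta)$.
\end{proposition}

\begin{proof}
We begin at the scale $\ell_m$.
If $u_m\in\Z^2$ and $u_m/\ell_m\to u$, with $u$ in a small neighborhood of the origin, then
\begin{equation}\label{eq:macro}
\frac{\varphi(z_m+u_m)-\varphi(z_m)}{\theta_m\ell_m}\to\Gamma(u).
\end{equation}
For the three types this follows, respectively, from Theorem \ref{theorem:value}(a), Proposition \ref{prop:moderate}(b) and Theorem \ref{theorem:value}(b).
With $u=(u',u'')$, the limits are
$$
\frac{\chi(\xi+u'-u'')-\chi(\xi)}{\chi'(\xi)},\qquad
\frac{(1+u'-u'')^2-1}{2},\qquad
\frac{I(\rho+u',1+u'')-I(\rho,1)}{\theta_\rho}.
$$
In each case $\Gamma(0)=0$ and $\nabla\Gamma(0)=(1,-\kappa)$.

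We next descend to the lattice.
Fix $\theta_0\in(\theta,\bar\theta)$ and a small $\varepsilon>0$, so that $\theta_m^\pm=(1\pm\varepsilon)\theta_m\leq\theta_0$ for large $m$.
Write $h^\pm=h_{\theta_m^\pm}$.
Let $e=e_1$ and $s_m^\pm=\theta_m^\pm$, or let $e=-e_2$ and $s_m^\pm=\eta(\theta_m^\pm)$.
In both cases $z\preceq z+e$,
$$
h^\pm(z+xe)-h^\pm(z)=\varphi(z+xe)-\varphi(z)-s_m^\pm x,
$$
and
\begin{equation}\label{eq:slopes}
\lim_m s_m^-/\theta_m<\nabla\Gamma(0)\cdot e<\lim_m s_m^+/\theta_m.
\end{equation}
The outer terms in \eqref{eq:slopes} tend to the middle one as $\varepsilon\to0$.

Let $z=z_m+y$ with $y$ fixed, and $x_m=\lfloor\delta\ell_m\rfloor$.
If $\delta>0$ is small enough, \eqref{eq:macro} and \eqref{eq:slopes} give
$$
\frac{h^-(z-x_me)-h^-(z)}{\theta_m}\to-\infty,\qquad
\frac{h^+(z+x_me)-h^+(z)}{\theta_m}\to-\infty.
$$
Apply Proposition \ref{prop:three}(c) to $h^-$ at the points $z-x_me$, $z$, $z+xe$, and to $h^+$ at the points $z$, $z+xe$, $z+x_me$.
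For large $m$ we obtain
\begin{equation}\label{eq:two}
s_m^-x-C\theta_m\leq\varphi(z+xe)-\varphi(z)\leq s_m^+x+C\theta_m\qquad(0\leq x\leq x_m).
\end{equation}
Applying it to $h^+$ at $z-xe_1$, $z$, $z+x_me_1$ gives
\begin{equation}\label{eq:tail}
\varphi(z)-\varphi(z-xe_1)\leq\theta_m^+x+C\theta_m\qquad(x\geq0).
\end{equation}
This extends beyond the axis $a=0$ because $\varphi=0$ there.

The constant $C$ depends neither on $y$ nor on $\varepsilon$.
Joining $z_m$ to $z_m+y$ by a horizontal and a vertical segment, and letting $\varepsilon\to0$, we deduce from \eqref{eq:two} that
$$
\limsup_m|H^1_m(y)+y_1-\kappa y_2|\leq2C.
$$
Also $H^1_m(y+De_1)\leq H^2_m(y)\leq H^1_m(y)$, by Proposition \ref{prop:move} and \eqref{eq:easy}.
So every subsequence has a further one along which $H^j_m\to H^j$ pointwise, and the functions
$$
\psi_1(y)=H^1(y)+y_1-\kappa y_2,\qquad \psi_2(y)=H^2(y)+y_1-\kappa y_2+\mu_\theta
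$$
are bounded.

We now pass to the limit in \eqref{eq:turn}.
These equations are also satisfied by
$$
\hat v_m(y)=\frac1{\theta_m}\Bigl(\frac{v(z_m+y)}{v(z_m)}-1\Bigr),\qquad
\hat w_m(y)=\frac1{\theta_m}\Bigl(\frac{w(z_m+y)}{v(z_m)}-1\Bigr),
$$
which converge to $U_\theta(H^1)$ and $U_\theta(H^2)$.
For fixed $y$, large $m$ and all $x\geq0$,
\begin{equation}\label{eq:dom}
|\hat w_m(y-xe_1)|\leq C_y(1+x)e^{\theta_0x},\qquad |\hat v_m(y-xe_2)|\leq C_y(1+x).
\end{equation}
The first bound follows from \eqref{eq:tail}, $w\leq v$ and monotonicity.
The second follows from \eqref{eq:two} when $x\leq x_m$.
When $x>x_m$ it follows from $-1/\theta_m\leq\hat v_m(y-xe_2)\leq\hat v_m(y)$ and $1/\theta_m=O(x_m)$.

Since $X_R\leq S$ and $\theta_0<\theta^*$, the expectations converge uniformly in $R$.
Hence $\psi_1,\psi_2$ solve \eqref{eq:entire}.
By Proposition \ref{prop:liouville} both equal $\psi_1(0)=0$.
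This identifies all subsequential limits and proves the first assertion.

Finally, in the turn that begins at $(a_m,b_m)$ the player maximizes the expectation of $\hat w_m(-xe_1)$, where $x$ is his final gain.
This payoff converges to $U_\theta(x-\mu_\theta)$, an increasing affine function of $U_\theta(x)$.
In the turn that begins at $(b_m,a_m)$ he maximizes the expectation of $-\hat v_m(-xe_2)$, which converges to $\kappa U_{-\eta(\theta)}(x)$.
By \eqref{eq:dom}, the values of holding and of rolling at $\tau$ converge to those of the limit problem.
Proposition \ref{prop:solitaire}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:strategy}]
If the first assertion is false, it fails along positions with $b_m\to\infty$ and $a_m/b_m\to\rho$.
If $\rho>1$, the sequence is of type (C).
If $\rho<1$, the sequence $(b_m,a_m)$ is of type (C), because $T$ is continuous at $\rho$ exactly when it is continuous at $1/\rho$.
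If $\rho=1$, a subsequence of $(a_m,b_m)$ or of $(b_m,a_m)$ is of type (A) or (B).
In each case Proposition \ref{prop:local} and \eqref{eq:T} give a contradiction.

For all but countably many $\rho$, the function $T$ is continuous at $\rho$, and either $T(\rho)$ is not an integer or $T$ is constant near $\rho$.
For such a ratio apply the first assertion to the finitely many scores $\tau\leq T(\rho)+n$ different from $T(\rho)$.
An optimal turn visits no larger score, so it has the stated form at all large positions with $a/b$ near $\rho$.
Dominated convergence gives the bound $o(N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:value}(c)]
The sequence $(N,N)$ is of type (A) with $\xi=0$.
As $\chi'(0)=\sqrt{2/\pi}$, its slope is $1/(c\sqrt{\pi N})$.
Use Proposition \ref{prop:local} at $y=0$, together with $v(N,N)\to1/2$:
$$
2v(N,N)-1=v(N,N)-w(N,N)\sim\frac12\cdot\frac{\mu}{c\sqrt{\pi N}}.\qedhere
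$$
\end{proof}

\begin{remark}
The function $\Lambda$ has corners where the optimal rule changes, except at $0$.
So $\eta$ need not be smooth or convex, and $T$ may have flat pieces and jumps.
Theorem \ref{theorem:strategy} says nothing about the rays where $T$ jumps.
When $T(\rho)$ is an integer it leaves open the action at the single score $\tau=T(\rho)$, where the limit problem has a tie.
\end{remark}

\section{Examples}\label{section:examples}

\subsection{The pig game}

Here $t(0)=20$, so holding at $20$ and holding at $21$ have the same mean gain.
The recursion for $q$ gives
$$
\mu\approx8.1418,\qquad\sigma_-^2\approx111.07,\qquad\sigma_+^2\approx119.21,\qquad c^2\approx14.142.
$$
The constant in Theorem \ref{theorem:value}(c) is $\mu/(4c\sqrt\pi)\approx0.30537$.
Table \ref{table:pig} compares the resulting approximation with the computed values.

\begin{table}[ht]
\begin{center}
\caption{Computed and asymptotic values of the Pig game.}\label{table:pig}
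\smallskip
\begin{tabular}{ccc}
\hline\noalign{\smallskip}
$N$&$v(N,N)$, from \cite{CM}&$1/2+0.30537/\sqrt N$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
10&0.70942&0.59657\\
50&0.54615&0.54319\\
100&0.53059&0.53054\\
200&0.52153&0.52159\\
500&0.51362&0.51366\\
1000&0.50964&0.50966\\
\hline
\end{tabular}
\end{center}
\end{table}

By Theorem \ref{theorem:simple}, holding at $21$ when behind and at $20$ otherwise is asymptotically optimal.
Against the classical rule of always holding at $20$, it wins with probability greater than $0.504$ for all large targets, whoever starts.

Proposition \ref{prop:eta}(a) gives $\theta_\rho\sim(\rho-1)/(2c^2)$ as $\rho\downarrow1$.
Since $t'(0)=\operatorname{Var}(S)/2=245$,
$$
T(1)=20,\qquad T'(1)=\frac{245}{2c^2}\approx8.66.
$$
Near the diagonal the threshold thus grows in proportion to the deficit, as in the rule of thumb of \cite{NP2}, with a coefficient inversely proportional to the remaining distance.

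For extreme ratios, $\theta_\rho\to\bar\theta$ as $\rho\to\infty$.
The identity $\E[e^{\theta^*X^{(k)}};X^{(k)}>0]=1$ shows that $M(\theta)\to2<1/p_0$ at $\theta^*$, so $\bar\theta=\theta^*$.
Hence $T(\rho)\to\infty$ as $\rho\to\infty$.
At the other end $T(0+)=t(-\bar\eta)$, where $M(-\bar\eta)=1/2$.
Evaluating \eqref{eq:t} and \eqref{eq:M} gives $0.15<\bar\eta<0.17$ and $7<T(0+)<8$.
So for each sufficiently small fixed ratio $a/b$ at which $T$ is continuous, the leader of a long game holds at exactly $8$.

\subsection{The piglet game}

Here $t(0)=1$, $\mu=1/2$, $\sigma_-^2=1/4$, $\sigma_+^2=3/4$ and $c=1$.
Theorem \ref{theorem:value} gives
$$
v(a,b)=\Phi\Bigl(\frac{b-a}{\sqrt{a+b}}\Bigr)+o(1),\qquad
v(N,N)=\frac12+\frac{1+o(1)}{8\sqrt{\pi N}}.
$$
It is asymptotically optimal to try for two heads when behind and for one otherwise.
This strategy beats a player who always holds after one head with probability at least $2-\sqrt2-o(1)$.

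We do not claim Theorem \ref{theorem:strategy} for the Piglet.
The gain $X^{(k)}$ takes only the values $0$ and $k$.
When $k\geq2$ is the only optimal threshold for $\theta$, every sufficiently small $k$-periodic function of $y_1$ gives a solution $\psi_1=\psi_2$ of \eqref{eq:entire}.
So Proposition \ref{prop:liouville} does not extend to these values of $\theta$.

\section{Conclusions}\label{section:conclusion}

For an aperiodic die, the optimal turn at almost every position of a long Pig game is described, up to one possible tie, by a single function of the ratio of the remaining scores.
This function is obtained from the solitaire turn through formulas \eqref{eq:t}--\eqref{eq:T}, without solving the game.
The same analysis gives the Gaussian profile and the decay rate of the value for every die.
For aperiodic dice and the Piglet, it also gives the exact rate of the convergence to $1/2$ observed in \cite{CM}.
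The action at a tie, the behavior along the rays where $T$ jumps, and the limit strategy for periodic dice remain open.

\end{document}
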